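# Tractable norms for the closest stable non-negative matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The closest Schur stable non-negative matrix can be found globally in the max-norm and in the operator $\ell_1$- and $\ell_\infty$-norms, although the problem is nonconvex. We determine how far this phenomenon extends among *regular* norms: those that are invariant under permutations and sign changes of rows and columns and combine diagonal blocks by an $\ell_s$-rule. All operator $\ell_p\to\ell_q$ norms, Schatten norms and mixed norms are regular. To each norm we attach its *distortion* $\alpha$, which measures how far it is from a maximum of row norms or of column norms. If the norms of single rows and columns are efficiently computable, the problem can be approximated within the factor $\alpha$ in polynomial time. For $s=\infty$, we prove that no smaller constant factor is attainable unless P = NP. For $s<\infty$, the distortion is infinite. In this case P ≠ NP excludes an approximation scheme and, together with the Unique Games Conjecture, every constant factor. Thus, if P ≠ NP, the tractable regular norms are exactly those with $\alpha=1$. In the Euclidean norm, even approximation within some power of the logarithm of the dimension is NP-hard. Finally, without complexity assumptions and without the $\ell_s$-rule, we show that all level sets of the problem are connected precisely when $\alpha=1$.

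**Keywords:** non-negative matrices, spectral radius, Schur stability, matrix norm, product family, hardness of approximation

**AMS 2020** *subject classification: 15B48, 15A60, 68Q17, 90C26*

## 1 Introduction

We study how the complexity of stabilizing a non-negative matrix depends on the norm. For a non-negative $n\times n$ matrix $A$, the problem is

$$d(A)\;=\;\min\{\|X-A\|:\ X\ge 0,\ \rho(X)\le 1\},\tag{1}$$

where $\rho$ is the spectral radius. The feasible set is nonconvex. Nevertheless, Nesterov and Protasov [21] found global solutions in the max-norm and in the operator $\ell_\infty$- and $\ell_1$-norms. The balls of these norms are *product families*: their rows, or their columns, can be chosen independently of one another. Is there any other mechanism that makes (1) tractable, at least approximately?

We consider norms defined on real matrices of all sizes, with two properties.

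- The norm is *symmetric*: it does not change if we permute the rows, permute the columns, change the sign of a row or a column, or append a zero row or column. We normalize it so that the $1\times1$ matrix $(1)$ has norm one.
- There is an *exponent* $s\in[1,\infty]$ such that all block diagonal matrices satisfy

$$\|E\oplus F\|\;=\;\big(\|E\|^s+\|F\|^s\big)^{1/s}.\tag{2}$$

For $s=\infty$, the right-hand side of (2) is $\max\{\|E\|,\|F\|\}$. A norm with both properties is called *regular*. By a theorem of Bohnenblust [6], the second property only says that $\|E\oplus F\|$ is determined by $\|E\|$ and $\|F\|$.

Let $\|E\|_r$ be the largest norm of a single row of $E$, and let $\|E\|_c$ be the largest norm of a single column. Define the *distortion* $\alpha\in[1,\infty]$ by

$$\alpha_r=\sup_{E\ge0,\ E\ne0}\frac{\|E\|}{\|E\|_r},\qquad \alpha_c=\sup_{E\ge0,\ E\ne0}\frac{\|E\|}{\|E\|_c},\qquad \alpha=\min\{\alpha_r,\alpha_c\},\tag{3}$$

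where the suprema run over all sizes. A symmetric norm with $\alpha=1$ is called a *product norm*. On non-negative matrices, it coincides with $\|\cdot\|_r$ or with $\|\cdot\|_c$.

An *algorithm with ratio $K$* takes a rational matrix $A\ge0$ and an accuracy $\varepsilon\in(0,1]$, and returns a rational matrix $X\ge0$ such that

$$\rho(X)\le1,\qquad \|X-A\|\le K\,d(A)+\varepsilon.$$

Its running time must be polynomial in the bit size of $A$ and in $\log(1/\varepsilon)$. So, ratio one means that the problem is solvable in polynomial time.

A simple strategy for (1) is to replace the norm by $\|\cdot\|_r$ or by $\|\cdot\|_c$ and to optimize over product families. If the norms of single rows and columns are efficiently computable, this gives ratio $\alpha$. Our main result is that this strategy cannot be improved.

> *For every regular norm with exponent $s=\infty$, there is no algorithm with a constant ratio $K<\alpha$, unless P = NP.*

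This determines the approximation threshold for each of these norms. They include the Euclidean norm and all operator $\ell_p\to\ell_q$ norms with $p\le q$.

For $s<\infty$, in particular for the Frobenius norm, we have $\alpha=\infty$. Here our result is weaker. The hypothesis P ≠ NP excludes ratios below $1.36^{1/s}$, but to exclude all constant ratios we also need the Unique Games Conjecture [17]. The conjecture is not needed for the following conclusion: if P ≠ NP, then a regular norm with efficiently computable row and column norms admits a polynomial solution of (1) *if and only if* it is a product norm.

The same boundary appears in the geometry of the problem. For an arbitrary symmetric norm, all level sets of (1) are connected, for all $A$, if and only if the norm is a product norm.

**Motivation.** The closest stable matrix is usually sought in the Frobenius or Euclidean norm, by methods that find local minima; see [2, 12, 14, 23] and references therein. For non-negative matrices in the Frobenius norm, the number of local minima can be exponential [14]. Global methods for product families were developed in [10, 20, 21] and extended to Metzler matrices in [8]. It is natural to hope for a similar method in the Euclidean norm, which is an interpolation norm between the two tractable operator norms.

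Several stabilization problems for matrices with arbitrary signs are NP-hard [1, 5, 18]. Those results do not decide the present question. For instance, finding a stable matrix in an interval family is NP-hard [5], but it is easy when the family is non-negative. The closest earlier lower bound comes from the work of Cvetković and Protasov [9], who expressed the maximal acyclic subgraph problem through closest nilpotent matrices. Our treatment of finite exponents adapts that connection. It relies on adding up the costs of removed entries, so the case $s=\infty$ needs a different argument. We know of no published hardness result for (1) in the Euclidean norm, and of no classification of norms for this problem.

**Contents.** Section 2 collects the properties of symmetric norms. In Section 3 we construct the algorithm with ratio $\alpha$. Section 4 contains the lower bounds, and Section 5 deals with the level sets. In Section 6 we apply the results to the classical norms, obtain lower bounds that grow with the dimension, and show that condition (2) cannot be omitted.

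**Notation.** We write $A^{(i,j)}$ for the entries of $A$, $A^{(i)}$ for its $i$th row, $I_n$ for the identity matrix, and $e$ for the vector of ones. Inequalities and minima of matrices are entrywise. In the *graph* of $X\ge0$, the arc $j\to i$ has weight $X^{(i,j)}$. We use three standard facts about non-negative matrices:

- The spectral radius is monotone in the entries.
- It is at least the geometric mean of the weights along any cycle.
- If $Xv<\lambda v$ for a vector $v>0$, then $\rho(X)<\lambda$.

## 2 Some inequalities for symmetric norms

A symmetric norm need not be monotone in the absolute values of the entries. The following weaker properties will suffice.

**Lemma 1** *For every symmetric norm:*

*1) the norm of a submatrix does not exceed the norm of the matrix;*

*2) a block matrix with diagonal blocks $E$ and $F$ has norm at least $\|E\oplus F\|$;*

*3) $\max_{i,j}|E^{(i,j)}|\le\|E\|\le\sum_{i,j}|E^{(i,j)}|$;*

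*4) if $x,y$ are single rows, or single columns, and $|x|\le|y|$, then $\|x\|\le\|y\|$.*

**Proof:**
Multiplying a row by $t\in[-1,1]$ gives a convex combination of the matrix and of the matrix with this row negated. So this operation does not increase the norm, and the same holds for columns. This proves 1) and 4). Item 3) follows from 1) and the triangle inequality. For 2), negate the second block row and the second block column, and average the result with the original matrix. □

In particular, $\|\cdot\|_r$ and $\|\cdot\|_c$ are norms that do not exceed $\|\cdot\|$.

## 3 Problem with distances measured in product norms

The reduction of product families to convex programming is known [20], and the program below is the usual one from dynamic programming. We give the details because we need arbitrary row norms, an exactly feasible answer, and a bound on the bit complexity.

We call a symmetric norm *computable on rows and columns* if the norm of a rational row or column can be evaluated within $2^{-b}$ in time polynomial in its bit size and in $b$. We never need to evaluate the norm of a general matrix.

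Let $d_r(A)$ be the value of (1) in the norm $\|\cdot\|_r$. For $\varepsilon\in(0,1]$, put

$$a=1+\sum_{i,j}A^{(i,j)},\qquad \delta=\frac{\varepsilon}{3a},\qquad H=n\,(a/\delta)^n .$$

For $\tau>0$, define

$$\mathcal F^{(i)}_\tau=\{x:\ 0\le x\le A^{(i)},\ \|A^{(i)}-x\|\le\tau\},\qquad T_\tau(v)^{(i)}=1+\min_{x\in\mathcal F^{(i)}_\tau}\langle x,v\rangle .$$

The map $T_\tau$ is monotone and concave. Hence the set

$$\mathcal C_\tau=\{v\in[0,H]^n:\ v\le T_\tau(v)\}$$

is convex. It contains the cube $[0,1]^n$.

**Lemma 2** *Let $\tau\ge d_r(A)+\varepsilon/3$. Suppose $v\in\mathcal C_\tau$ maximizes $\langle e,v\rangle$ over $\mathcal C_\tau$ with error at most $1/4$, and each row $X^{(i)}\in\mathcal F_\tau^{(i)}$ minimizes $\langle x,v\rangle$ over $\mathcal F_\tau^{(i)}$ with error at most $1/4$. Then*

$$Xv\le v-\tfrac12e.\tag{4}$$

**Proof:**
Let $X_*$ attain $d_r(A)$. By Lemma 1 we may replace it by $\min\{X_*,A\}$, so we assume $X_*\le A$. The rows of $Y=(1-\delta)X_*$ belong to the sets $\mathcal F^{(i)}_\tau$, and $\rho(Y)\le1-\delta$. Therefore $|\det(I_n-Y)|\ge\delta^n$. By Hadamard's inequality, the cofactors of $I_n-Y$ are at most $a^{n-1}$ in absolute value. Thus the non-negative matrix $(I_n-Y)^{-1}$ satisfies $(I_n-Y)^{-1}e\le He$.

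If $w\ge0$ and $w\le T_\tau(w)$, then $w\le e+Yw$. Hence $w\le He$, that is, $w\in\mathcal C_\tau$. By monotonicity, this applies to $w=T_\tau(v)$. So $\langle e,T_\tau(v)-v\rangle\le1/4$. Since $T_\tau(v)\ge v$, we get $T_\tau(v)\le v+e/4$. Finally,

$$Xv\le T_\tau(v)-e+\tfrac14e\le v-\tfrac12e.$$

□

**Theorem 1** *Let a symmetric norm be computable on rows and columns and have distortion $\alpha<\infty$. Then problem (1) has an algorithm with ratio $\alpha$.*

**Proof:**
Transposing if necessary, we assume $\alpha=\alpha_r$.

Recall that a linear function can be optimized to any accuracy, in polynomial time, over a convex body given by a weak membership oracle together with an inner and an outer ball [13, Section 4.3].

Consider $\mathcal F^{(i)}_\tau$ in the coordinates where $A^{(i)}$ is positive. It contains the box

$$0\le A^{(i,j)}-x^{(j)}\le\min\{A^{(i,j)},\tau/(2n)\},$$

on which the norm constraint has slack at least $\tau/2$. So approximate evaluation of the norm gives a weak membership oracle. Moreover, an almost feasible point becomes feasible after a small shift towards the centre of the box. Hence we can optimize over $\mathcal F^{(i)}_\tau$ and evaluate $T_\tau$ to any accuracy. The same argument now applies to $\mathcal C_\tau$, whose constraints have slack at least $1/2$ at the point $e/2$. Since $\log H$ is polynomial in the input size, rational $v$ and $X$ as in Lemma 2 can be found in polynomial time for any rational $\tau>0$.

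Call $\tau$ *successful* if the computed pair satisfies (4). This is checked exactly. It implies $v>0$, and therefore

$$\rho(X)<1,\qquad 0\le X\le A,\qquad \|A-X\|_r\le\tau.$$

By Lemma 2, every $\tau\ge d_r(A)+\varepsilon/3$ is successful, including $\tau=a$. Apply bisection to $[0,a]$, keeping the right end successful and the left end zero or unsuccessful. When the length drops below $\varepsilon/3$, the right end is at most $d_r(A)+\varepsilon$. For the corresponding matrix, $A-X\ge0$, and so

$$\|A-X\|\le\alpha\|A-X\|_r\le\alpha\,(d_r(A)+\varepsilon)\le\alpha\,d(A)+\alpha\varepsilon .$$

It remains to rescale $\varepsilon$. □

## 4 Problems with distances measured in other regular norms

### 4.1 From Boolean assignments to stable matrices

Let $V$ be a finite set of Boolean variables containing two constants $\mathbf 0$ and $\mathbf 1$, and let a list of *implications* $x\to y$ be given. An assignment $f:V\to\{0,1\}$ is *admissible* if $f(\mathbf 0)=0$, $f(\mathbf 1)=1$, and $f(x)\le f(y)$ for every implication.

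Let $W$ be a non-negative matrix in which every row and every column is marked by an element of $V$. Denote by $W_f$ the submatrix formed by the rows whose marks have value $0$ and the columns whose marks have value $1$. An empty submatrix has norm zero.

We show that (1) contains the problem of minimizing $\|W_f\|$ over admissible $f$. Fix $\eta\in(0,1)$ and an integer $U\ge1$ that bounds the entries of $W$. The *main vertices* are the elements of $V$, the rows of $W$, and the columns of $W$. Let $N$ be their number, and put

$$h=\frac1{2N},\qquad\theta=\frac h{2U},\qquad\beta=\frac{\theta\eta}{N^2}.$$

We define a matrix $A$ of size $2N-1$ by listing the arcs of its graph.

1. *Light arcs* go from each column $j$ of $W$ to each row $i$ of $W$ and have weights $\theta W^{(i,j)}$.
2. *Heavy arcs* have weight $h$. They go from $x$ to $y$ for each implication $x\to y$, from the mark of each column to that column, and from each row to its mark.
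3. The *return path* goes from $\mathbf 0$ to $\mathbf 1$ through $N-1$ new vertices. Each of its $N$ arcs has weight $1+4/\beta$.

Thus $\theta W$ is a submatrix of $A$. We say that a matrix $X\ge0$ *exhibits* $f$ if all its entries in the positions of $W_f$ are at most $\beta$. In this case, items 1) and 3) of Lemma 1 give

$$\|X-A\|\ \ge\ \theta\|W_f\|-N^2\beta\ =\ \theta\,(\|W_f\|-\eta).\tag{5}$$

For any $X\ge0$, let $\mathcal R$ be the set of main vertices reachable from $\mathbf 1$ along arcs that join main vertices and have weight at least $\beta$ in $X$. Denote by $f_X$ the indicator of $\mathcal R$ on $V$.

**Lemma 3** *For every symmetric norm:*

*1) If $f$ is admissible, then there is a matrix $X_f\ge0$ that exhibits $f$ and satisfies $\rho(X_f)\le1/2$ and $\|X_f-A\|=\theta\|W_f\|$.*

*2) If $X\ge0$, $\rho(X)<2$, and $\|X-A\|\le\theta U$, then $f_X$ is admissible and $X$ exhibits it.*

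**Proof:**
1) Obtain $X_f$ from $A$ by setting the entries in the positions of $W_f$ to zero. Give each row and column of $W$ the value of its mark. In $X_f$, no light or heavy arc leads from value $1$ to value $0$. So the return path lies on no cycle, and $\rho(X_f)$ is the spectral radius of the principal submatrix on the main vertices. The entries of this submatrix are at most $h$, hence $\rho(X_f)\le Nh=1/2$.

2) Each entry of $X$ differs from that of $A$ by at most $\theta U=h/2$. Thus the heavy arcs retain weight at least $h/2\ge\beta$, and the arcs of the return path retain weight at least $4/\beta$.

Suppose $\mathbf 0\in\mathcal R$. Then a path with $\ell\le N$ arcs of weight at least $\beta$ leads from $\mathbf 1$ to $\mathbf 0$. Together with the return path, it forms a cycle of length at most $2N$, whose weights have product at least $\beta^\ell(4/\beta)^N\ge4^N$. This gives $\rho(X)\ge2$, a contradiction.

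So $\mathbf 0\notin\mathcal R$. No heavy arc leaves $\mathcal R$, hence $f_X$ is admissible. For the same reason, a column whose mark has value $1$ lies in $\mathcal R$, while a row whose mark has value $0$ does not. The arc from such a column to such a row must have weight less than $\beta$. □

This construction explains the role of product norms. Every row of $W_{\min\{f,g\}}$ is a part of a row of $W_f$ or of $W_g$. So, in the norm $\|\cdot\|_r$, assignments of bounded cost are closed under the minimum. In the norm $\|\cdot\|_c$, they are closed under the maximum. We are going to exploit the failure of both properties.

### 4.2 A hard family of clauses

Fix $k\ge2$. We use two kinds of clauses, and each can be satisfied in a strong or in a weak sense.

- A *row clause* $(y;x_1,\dots,x_k)$ imposes no condition if $f(y)=0$. If $f(y)=1$, it is satisfied *strongly* when at most one $x_i$ has value $0$, and *weakly* when not all $x_i$ have value $0$.
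- A *column clause* $(x;y_1,\dots,y_k)$ imposes no condition if $f(x)=1$. If $f(x)=0$, it is satisfied *strongly* when at most one $y_i$ has value $1$, and *weakly* when not all $y_i$ have value $1$.

A *$k$-system* consists of variables, implications, and clauses. Its *strong* (*weak*) *solution* is an admissible assignment that satisfies all clauses strongly (weakly).

For $k=2$, the two notions coincide, and we get a mixture of Horn and dual Horn clauses, as in Schaefer's theorem [25]. We need the two notions to be hard to distinguish for every $k$. Gaps of this kind were studied by Austrin, Guruswami and Håstad [4], and we start, as they do, from Label Cover.

An instance of *Label Cover* is a bipartite graph with an alphabet $\Sigma=\{1,\dots,R\}$ and a possibly partial map $\pi_{uv}:\Sigma\to\Sigma$ on each edge $(u,v)$. A labelling $\lambda$ of the vertices satisfies this edge if $\pi_{uv}(\lambda(u))=\lambda(v)$. The *value* of the instance is the largest fraction of edges that one labelling satisfies.

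**Proposition 1** *There is a constant $C$ with the following property. For $\delta\in(0,1/2)$, a 3-CNF formula of size $\nu$ can be transformed into a Label Cover instance whose value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise. This can be done in either of two ways:*

*1) in time $\nu^{C\log(1/\delta)}$, with $R\le\delta^{-C}$ (the PCP theorem [3] and parallel repetition [24]);*

*2) in time $(\nu R/\delta)^C$, with $\log R\le\delta^{-C}$ (Moshkovitz and Raz [19]).*

**Lemma 4** *A Label Cover instance can be transformed into a $k$-system, in time polynomial in its size and in $(R+1)^k$, so that:*

*1) if the value is $1$, then the system has a strong solution;*

*2) if the system has a weak solution, then the value exceeds $1/k^2$.*

**Proof:**
Let $\mathcal G$ be the family of all sets

$$S\cup\{t+1,\dots,R\},\qquad 0\le t\le R,\quad S\subset\{1,\dots,t\},\quad |S|<k .$$

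Then $\Sigma\in\mathcal G$ and $|\mathcal G|\le(R+1)^k$.

For $Y\in\mathcal G$ with $|Y|\ge k$ and for $i=1,\dots,k$, let $Y_i$ be the set $Y$ without its $i$th smallest element. We claim that $Y_i\in\mathcal G$. Indeed, the $k$th smallest element $t'$ of $Y$ exceeds $t$, because $|S|<k$. Hence $Y_i$ consists of $\{t'+1,\dots,R\}$ and of $k-1$ elements not exceeding $t'$.

For each $Y\in\mathcal G$, introduce a variable $x_{u,Y}$ for every left vertex $u$ and a variable $y_{v,Y}$ for every right vertex $v$. Their intended meanings are $\lambda(u)\in Y$ and $\lambda(v)\notin Y$. The implications are

$$\mathbf 1\to x_{u,\Sigma},\qquad y_{v,\Sigma}\to\mathbf 0,\qquad x_{u,Y}\to y_{v,Z},$$

where the last one is included for every edge $(u,v)$ and all $Y,Z\in\mathcal G$ with $\pi_{uv}(Y)\cap Z=\emptyset$. For all $u,v$ and all $Y\in\mathcal G$ with $|Y|\ge k$, we add the row clause and the column clause

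$$(x_{u,Y};\ x_{u,Y_1},\dots,x_{u,Y_k}),\qquad (y_{v,Y};\ y_{v,Y_1},\dots,y_{v,Y_k}).$$

1) If $\lambda$ satisfies all edges, then the intended values form an admissible assignment. An element of $Y$ is missing from at most one of the sets $Y_i$. So all clauses are satisfied strongly.

2) Let $f$ be a weak solution. We have $f(x_{u,\Sigma})=1$. Whenever $f(x_{u,Y})=1$ and $|Y|\ge k$, the row clause gives an index $i$ with $f(x_{u,Y_i})=1$. Repeating this step, we reach a set $Y(u)$ with fewer than $k$ elements and $f(x_{u,Y(u)})=1$. In the same way, the column clauses give a set $Z(v)$ with fewer than $k$ elements and $f(y_{v,Z(v)})=0$.

Since $f$ is admissible, there is no implication $x_{u,Y(u)}\to y_{v,Z(v)}$. Thus $\pi_{uv}(Y(u))$ meets $Z(v)$ for every edge $(u,v)$. Choose the labels independently and uniformly from the sets $Y(u)$ and $Z(v)$. Each edge is then satisfied with probability at least $(k-1)^{-2}>k^{-2}$. □

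The descent in the second part is the argument that bounds the certificates of a monotone Boolean function by its sensitivity [22]. The family $\mathcal G$ allows us to carry it out without using all subsets of $\Sigma$.

### 4.3 Norms with infinite exponent

We can now prove the main result. Any two matrices that show that the distortion exceeds $K$ can serve as the two kinds of clauses, with no loss in the constant.

**Theorem 2** *Let a regular norm have exponent $s=\infty$ and distortion $\alpha\in(1,\infty]$. If problem (1) has an algorithm with a constant ratio $K<\alpha$, then P = NP.*

**Proof:**
We may assume $K\ge1$. Both $\alpha_r$ and $\alpha_c$ exceed $K$. So there are rational non-negative matrices $P,Q$ and a rational $\eta\in(0,1)$ such that

$$\|P\|_r\le1,\qquad\|Q\|_c\le1,\qquad\min\{\|P\|,\|Q\|\}>K+2\eta.\tag{6}$$

Appending zero rows and columns, we assume that $P$ has $k$ rows and $Q$ has $k$ columns, where $k\ge2$. These objects depend only on the norm and on $K$.

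Given a 3-CNF formula, apply Proposition 1 with $\delta=1/k^2$, and then Lemma 4. In polynomial time, we obtain a $k$-system. It has a strong solution if the formula is satisfiable, and no weak solution otherwise.

Let $W$ be the block diagonal matrix with one block for each clause.

- For a row clause $(y;x_1,\dots,x_k)$, the block is $P$. All its columns are marked by $y$, and its $i$th row is marked by $x_i$.
- For a column clause $(x;y_1,\dots,y_k)$, the block is $Q$. All its rows are marked by $x$, and its $i$th column is marked by $y_i$.

If $f$ is a strong solution, then each block contributes to $W_f$ either no entries, or one row of $P$, or one column of $Q$. By (2) and (6), we get $\|W_f\|\le1$. If an admissible $f$ is not a weak solution, then $W_f$ contains the whole of $P$ or of $Q$. In this case $\|W_f\|>K+2\eta$.

Construct $A$ as in Section 4.1, with $U\ge K+1$. Run the algorithm with $\varepsilon=\theta\eta$, and let $X$ be its output. Accept the formula if and only if $f_X$ is a weak solution. This test takes polynomial time, and an unsatisfiable formula is never accepted.

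If the formula is satisfiable, then $d(A)\le\theta$ by Lemma 3. Hence

$$\|X-A\|\le\theta(K+\eta)\le\theta U .$$

By the same lemma, $f_X$ is admissible and $X$ exhibits it. Inequality (5) gives $\|W_{f_X}\|\le K+2\eta$. Therefore $f_X$ is a weak solution, and the formula is accepted. □

### 4.4 Norms with finite exponent

If $s<\infty$, then $\|I_k\|=k^{1/s}$ while $\|I_k\|_r=\|I_k\|_c=1$. So $\alpha=\infty$.

A *feedback arc set* of a digraph is a set of arcs that meets every cycle. Approximating the smallest feedback arc set within the factor $1.36$ is NP-hard. This follows from the bound for vertex cover [11] and from Karp's reduction [16], which preserves the optimal value. Under the Unique Games Conjecture, approximation within any constant factor is NP-hard [15].

**Theorem 3** *Let a regular norm have exponent $s<\infty$. An algorithm with a constant ratio $K\ge1$ for problem (1) yields, for every $K'>K^s$, a polynomial $K'$-approximation of the smallest feedback arc set. Consequently, such an algorithm implies P = NP if $K<1.36^{1/s}$. Under the Unique Games Conjecture, it implies P = NP for every $K$.*

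**Proof:**
Let a digraph $G$ have $m$ arcs, and let its smallest feedback arc set have size $t\ge1$. Fix a rational $\eta\in(0,1)$ and an integer $U\ge(K+1)m$, and put $\theta=1/(2U)$.

Replace each arc of $G$ by a path of three arcs through two new vertices. Give the middle arc weight $\theta$, and the two outer arcs weight $1+3/(\theta\eta)$. Let $A$ be the matrix of the new graph. The middle arcs occupy distinct rows and distinct columns of $A$. Removing those that correspond to an optimal feedback arc set gives a nilpotent matrix. Thus $d(A)\le\theta t^{1/s}$.

For $\varepsilon=\theta\eta$, the output $X$ of the algorithm satisfies

$$\|X-A\|\le\theta(K+\eta)\,t^{1/s}\le\tfrac12 .$$

Let $F$ be the set of arcs of $G$ whose middle arcs have weight at most $\theta\eta$ in $X$. For an arc outside $F$, the product of its three weights in $X$ is at least $9/(\theta\eta)\ge8$. A cycle of $G$ avoiding $F$ would therefore give $\rho(X)\ge2$. So $F$ is a feedback arc set.

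Take the square submatrix of $A-X$ that has the middle arcs of $F$ on its diagonal. Repeated use of item 2) of Lemma 1 and of (2) gives $\|X-A\|\ge\theta(1-\eta)|F|^{1/s}$. Hence

$$|F|\le\Big(\frac{K+\eta}{1-\eta}\Big)^s\,t .$$

For small $\eta$, this is at most $K't$. □

Theorems 1, 2 and 3 give the classification.

**Corollary 1** *Assume P ≠ NP. For a regular norm that is computable on rows and columns, the following are equivalent:*

*1) problem (1) has an algorithm with ratio one;*

*2) it has an algorithm with ratio $K$ for every $K>1$;*

*3) the norm is a product norm.*

**Remark 1** The proofs of Theorems 2 and 3 use only the inequality $\rho(X)<2$ for the output, and compare it with a matrix whose spectral radius is at most $1/2$. So the difficulty does not come from a delicate test of stability. The theorems also hold for strictly positive $A$, since adding $\varepsilon/n^2$ to all entries changes every distance by at most $\varepsilon$.

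**Remark 2** Theorems 1–3 hold in continuous time as well. There $A$ and $X$ are Metzler matrices, and the eigenvalues of $X$ must have non-positive real parts.

For the upper bound, put $c=1+2\sum_{i,j}|A^{(i,j)}|$. The zero matrix is feasible, so the diagonal entries of an optimal $X$ are at least $-c$. The map $X\mapsto I_n+X/c$ then reduces the problem to (1).

For the lower bounds, use the input $A-I_n$, where $A$ is the matrix constructed above. If a feasible $X$ lies within distance $1/2$ of it, then $X+\frac32I_n$ is non-negative and has spectral radius less than $2$. Our arguments about the output use only its off-diagonal entries, so they apply without change.

## 5 Connectedness of the level sets

In this section we use neither condition (2) nor any complexity assumption. Denote

$$\mathcal L(A,\tau)=\{X\ge0:\ \rho(X)\le1,\ \|X-A\|\le\tau\}.$$

A method that moves continuously through feasible matrices without increasing the distance cannot leave a component of this set. We regard the empty set as connected.

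**Theorem 4** *For a symmetric norm, the sets $\mathcal L(A,\tau)$ are connected for all square matrices $A\ge0$ and all $\tau\ge0$ if and only if the norm is a product norm.*

**Proof:**
*Sufficiency.* We may assume $\alpha_r=1$. For $\lambda>1$, define $\mathcal L_\lambda$ like $\mathcal L(A,\tau)$, with the condition $\rho(X)<\lambda$ in place of $\rho(X)\le1$. Let us show that $\mathcal L_\lambda$ is path connected.

If $X\in\mathcal L_\lambda$ and $X'=\min\{X,A\}$, then

$$\|A-X'\|=\|A-X'\|_r\le\|A-X\|_r\le\tau .$$

So the segment from $X$ to $X'$ lies in $\mathcal L_\lambda$. It remains to join two matrices $X,Y\in\mathcal L_\lambda$ with $X,Y\le A$. Define positive vectors by $y^T=e^T(\lambda I_n-X)^{-1}$ and $z^T=e^T(\lambda I_n-Y)^{-1}$. For $t\in[0,1]$, put

$$w=(1-t)y+tz,\qquad Z_t^{(i)}=\frac{(1-t)\,y^{(i)}X^{(i)}+t\,z^{(i)}Y^{(i)}}{w^{(i)}} .$$

Each row of $Z_t$ is a convex combination of the corresponding rows of $X$ and $Y$. Hence $0\le Z_t\le A$ and $\|A-Z_t\|\le\tau$. Moreover, $w^TZ_t=\lambda w^T-e^T$, so $\rho(Z_t)<\lambda$. This is the required path.

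The closures of the sets $\mathcal L_\lambda$ are nested, compact and connected. Their intersection $\mathcal L(A,\tau)$ is therefore connected.

*Necessity.* Let $\alpha>1$. We use the construction of Section 4.1 without implications, and distinguish two cases.

*Case 1: there are $E,F\ge0$ with $\|E\|\le1$, $\|F\|\le1$ and $\|E\oplus F\|>1$.* Take $W=E\oplus F$ and one variable $x$. Mark the columns of $E$ by $\mathbf 1$ and its rows by $x$. Mark the columns of $F$ by $x$ and its rows by $\mathbf 0$. There are two admissible assignments $f,g$, with $\|W_f\|=\|E\|$ and $\|W_g\|=\|F\|$.

If $X$ exhibits both, then its entries in both diagonal blocks are at most $\beta$. By Lemma 1, we get $\|X-A\|\ge\theta(\|E\oplus F\|-\eta)$. For small $\eta$, this exceeds $\theta$.

*Case 2: $\|E\oplus F\|=\max\{\|E\|,\|F\|\}$ for all $E,F\ge0$.* Among the matrices $P\ge0$ with $\|P\|_r\le1<\|P\|$, choose one with the fewest rows. It has at least two rows, and every proper subset of its rows has norm at most one. Choose $Q$ in the same way with respect to columns.

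Take $W=P\oplus Q$ and two variables $x,y$. Mark the columns of $P$ by $\mathbf 1$, its first row by $x$, and its other rows by $y$. Mark the rows of $Q$ by $\mathbf 0$, its first column by $x$, and its other columns by $y$. The two assignments $f,g$ that give $x$ and $y$ different values satisfy $\|W_f\|\le1$ and $\|W_g\|\le1$.

Suppose $X$ exhibits one of the other two assignments, or exhibits both $f$ and $g$. Then its entries are at most $\beta$ throughout the block $P$ or throughout the block $Q$. Hence $\|X-A\|\ge\theta(\min\{\|P\|,\|Q\|\}-\eta)$, which exceeds $\theta$ for small $\eta$.

In both cases, Lemma 3 shows that every $X\in\mathcal L(A,\theta)$ exhibits exactly one of $f$ and $g$. This divides $\mathcal L(A,\theta)$ into two disjoint closed sets. They contain $X_f$ and $X_g$ respectively, so $\mathcal L(A,\theta)$ is disconnected. □

## 6 Examples and the complexity in the classical norms

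Let $p,q\in[1,\infty]$ be rational or infinite, and let $\|E\|_{p\to q}=\sup_{u\ne0}\|Eu\|_q/\|u\|_p$. This norm is symmetric and computable on rows and columns. By Hölder's inequality, it satisfies (2) with $1/s=\max\{0,\,1/q-1/p\}$.

For $q=\infty$, it equals the largest norm of a row. For $p=1$, it equals the largest norm of a column. A column of $k$ ones has norm $k^{1/q}$, and a row of $k$ ones has norm $k^{1-1/p}$. Hence $\alpha=\infty$ in all other cases.

The Schatten $p$-norm is regular with exponent $p$. The mixed norm, which is the $\ell_q$-norm of the $\ell_p$-norms of the rows, is regular with exponent $q$. It is a product norm for $q=\infty$. Table 1 lists the consequences.

| Norm | $s$ | $\alpha$ | Problem (1) |
|---|---|---|---|
| $\ell_1\to\ell_q$ and $\ell_p\to\ell_\infty$; mixed with $q=\infty$ | $\infty$ | $1$ | polynomial |
| $\ell_p\to\ell_q$ with $1<p\le q<\infty$, including Euclidean | $\infty$ | $\infty$ | no constant ratio |
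| $\ell_p\to\ell_q$ with $q<p$; mixed with $q<\infty$; Schatten with $p<\infty$, including Frobenius | finite | $\infty$ | no ratio below $1.36^{1/s}$; no constant ratio under the Unique Games Conjecture |

Table 1: Complexity in the classical norms. All negative statements assume P ≠ NP.

For the second line of the table, the lower bound grows with the dimension.

**Theorem 5** *Let $1<p\le q<\infty$ and $\gamma=\min\{1/q,\ 1-1/p\}$. Consider problem (1) for $n\times n$ matrices in the norm $\|\cdot\|_{p\to q}$.*

*1) For some $c>0$, an algorithm with ratio $O((\log n)^c)$ implies P = NP.*

*2) For every $c\in(0,\gamma)$, an algorithm with ratio $O((\log n)^c)$ implies that satisfiability of 3-CNF formulas of size $\nu$ can be decided in time $\nu^{O(\log\log\nu)}$.*

*For the Euclidean norm, $\gamma=1/2$.*

**Proof:**
Repeat the proof of Theorem 2 with $k$ depending on $\nu$. Let $P$ be the column of $k$ ones, let $Q$ be the row of $k$ ones, and take $U=k$ and $\eta=1/4$. Then $\min\{\|P\|,\|Q\|\}=k^\gamma$. So the argument works whenever the ratio on the constructed matrix is at most $k^\gamma-1$.

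1) Take $k=\lfloor(\log\nu)^{b}\rfloor$ with $b=1/(2C+1)$, and use the second part of Proposition 1. Then $k\log(R+1)=O(\log\nu)$. The construction takes polynomial time, and $\log n=O(\log\nu)$. If $c<b\gamma$, then $(\log n)^c=o(k^\gamma)$, as required.

2) Take $k=\lceil\log\nu\rceil$ and use the first part of Proposition 1. Now $R=k^{O(1)}$, so the running time and the dimension are at most $\nu^{O(\log\log\nu)}$. Hence $\log n=O(k\log k)$, and $(\log n)^c=o(k^\gamma)$ for every $c<\gamma$. □

**Example 1** *The maximum of two tractable norms.* The norm $\max\{\|E\|_{1\to1},\|E\|_{\infty\to\infty}\}$ is regular with $s=\infty$. A column and a row of ones show that $\alpha=\infty$. Thus, limiting the changes in every row is tractable, and so is limiting them in every column. Limiting both admits no constant ratio, unless P = NP.

**Example 2** *A finite threshold.* Fix $k\ge2$, and let $\|E\|$ be the largest Euclidean norm of a submatrix with at most $k$ rows and at most $k$ columns. This norm is regular with $s=\infty$. Comparison with the Frobenius norm of the submatrix gives $\|E\|\le\sqrt k\,\|E\|_r$, with equality for a column of $k$ ones. The same holds after transposition, so $\alpha=\sqrt k$. The ratio $\sqrt k$ is attainable, and no smaller ratio is, unless P = NP.

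**Example 3** *Condition (2) cannot be omitted from Corollary 1.* Let $\|E\|$ be the sum of the two largest absolute values of the entries. This norm is symmetric and has $\alpha=2$. Nevertheless, every ratio $1+2\delta$ with $\delta\in(0,1/2)$ is attainable.

Let $d_0$ be the value of (1) in the max-norm, so that $d_0\le d(A)\le2d_0$. By Theorem 1, we can compute a positive rational $d_1\in[d_0,d_0+\varepsilon]$. Take an optimal matrix $X\le A$. Let $t\ge u$ be the two largest entries of $A-X$, with $t$ in position $(i,j)$. Round them up to multiples $t',u'$ of $\delta d_1$. Subtract $t'$ from $A^{(i,j)}$ and $u'$ from all other entries, and replace the negative results by zero.

The new matrix does not exceed $X$, so it is feasible. Its distance from $A$ is at most $d(A)+2\delta d_1\le(1+2\delta)d(A)+\varepsilon$. There are $O(n^2/\delta^2)$ candidates $(i,j,t',u')$, and we can test all of them.

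## 7 Conclusion

Among regular norms that are computable on rows and columns, the closest stable non-negative matrix can be found in polynomial time exactly in the product norms, provided P ≠ NP. When the exponent is infinite, product families are also the best tool for approximation: passing to the row norm or to the column norm gives the optimal constant ratio, whenever a constant ratio exists. Among all symmetric norms, the product norms are the only ones whose level sets are always connected.

Two questions are not settled here. For finite exponents, our exclusion of all constant ratios depends on the corresponding statement for feedback arc sets, which we take from the Unique Games Conjecture. For norms of infinite distortion, we have not determined how fast the best ratio grows with the dimension.
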